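# SILVER STEPS WITHOUT CERTIFICATES: A SHORT PROOF OF LOCAL ACCELERATION FOR LOW-RANK MATRIX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized gradient descent is a standard method for recovering a low-rank matrix from linear measurements. A recent theorem states that, near a solution, a repeated block of Silver stepsizes lowers its dependence on the condition number $K$ from $K$ to about $K^{0.786}$, and that the long steps never carry an iterate far away. The existing proof convexifies the objective and tracks the resulting errors through a recursive certificate of convex inequalities. We prove the same theorem by an elementary perturbation argument. A difference-of-squares identity describes Silver blocks on linear problems, and an induction on the depth transfers this description to any small Lipschitz perturbation. The resulting estimate gives both contraction at the end of a block and stability inside it. The proof is self-contained and uses no convergence theorem or interpolation inequality for convex functions.

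## 1 INTRODUCTION

A common way to fit a matrix of rank at most $r$ is to write it as $UV^\top$ and run gradient descent on the factors (Burer & Monteiro, 2003; Tu et al., 2016). The factorized objective is nonconvex, but constant stepsizes converge linearly near a solution, at a cost proportional to a condition number $K$.

For convex objectives, the Silver schedule of Altschuler & Parrilo (2025a;b) improves on constant stepsizes by inserting long steps in a recursive pattern. Anonymous (2026, Theorem 4.1) established a local version of this improvement for the factorized problem. Starting within relative distance of order $1/K$ from a solution, a block of $\mathcal O(K^\theta)$ steps halves the error, where $\theta=\log_{1+\sqrt2}2$. Within the block, the error at most doubles.

The second assertion is the difficult one. The longest step has size of order $K$, and it can magnify the nonlinear error accumulated before it by that factor. To handle this, Anonymous (2026) adds a quadratic term along the rotation directions and derives an inexact two-point convexity inequality. The defects in this inequality are propagated through a gluing identity and a sequence of energy estimates, and a continuity argument gives stability. Contraction is then proved separately, from the convex Silver theorem and bounds on partial products of the schedule. This leads us to ask:

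> *Does local Silver acceleration follow directly from linearization, without losing any factor of $K$ in the initialization radius?*

We show that it does. The main idea is to freeze the nonlinear term at the start of each sub-block, and to bound the resulting error by a weighted norm of the *gradient* at that point.

Our contributions are the following:

- We prove a perturbation bound for Silver blocks (Lemma B.2). It applies to any positive semidefinite linear map of norm at most one plus a small Lipschitz term, which need not be a gradient.
- We deduce both stability and contraction from this bound, and hence the whole of Theorem 4.1 of Anonymous (2026). The convexification, gluing identity, energy estimates, continuity argument, and convex Silver theorem are no longer needed.
- We obtain the required curvature and smoothness bounds from one matrix identity, in place of an entrywise calculation in singular-vector coordinates.

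## 2 RELATED WORK

**Silver stepsizes.** The schedule is due to Altschuler & Parrilo (2025a;b). Grimmer et al. (2025) and Zhang & Jiang (2024) analyze it through energy inequalities that are preserved when schedules are joined. Applied to quadratics, these inequalities give the first bound in our Lemma B.1(b) up to a constant factor. Zhang et al. (2024) control gradients inside a Silver block by the gradient at an earlier iterate, which is similar in spirit to our use of the starting gradient. All of these analyses assume convexity.

**Local analysis of low-rank factorizations.** The closest work is Anonymous (2026), which contains the theorem and, to our knowledge, its only previous proof. We keep its outer structure: align at the start of a block, linearize at the solution, and restart. Our Lemma B.4 reproves the Hessian estimates that we need from its Proposition B.4 and Lemma B.5. The underlying cancellation between the loss and the balancing penalty is familiar from Tu et al. (2016) and Ge et al. (2017).

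**Perturbations of long-step methods.** Error propagation within a block has been studied for Runge–Kutta–Chebyshev methods (Verwer et al., 1990) and for fractal Chebyshev schedules with additive noise (Agarwal et al., 2021). Liu et al. (2026) accelerate nonconvex gradient descent with adaptively clipped Chebyshev steps, which they analyze by fixing the Hessian at the start of each epoch. These works concern other schedules. We borrow the idea of freezing a nonlinear term and exploiting the smoothing of the linear part from exponential integrators (Hochbruck & Ostermann, 2005). Cutting off a nonlinearity outside a ball is a standard device in local dynamical systems.

## 3 PRELIMINARIES AND PROBLEM SETUP

### 3.1 The factorized problem

We work in the setting of Anonymous (2026). Let $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^m$ be linear, let $y\in\mathbb R^m$, and put $f(X)=\frac12\|\mathcal A(X)-y\|_2^2$. Let $\widehat X$ minimize $f$ over matrices of rank at most $r$. We assume that it has rank exactly $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$.

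**Assumption 3.1** (Restricted curvature)**.** There are $0<\alpha\le\beta$ such that $\alpha\|Y\|_F^2\le\|\mathcal A(Y)\|_2^2\le\beta\|Y\|_F^2$ whenever $\operatorname{rank}(Y)\le2r$.

**Assumption 3.2** (Small residual gradient)**.** We have $\|\nabla f(\widehat X)\|_{\rm op}\le\gamma\alpha\sigma_r$ for some $\gamma\in[0,1/4]$.

The condition number is $K:=\beta\sigma_1/(\alpha\sigma_r)$. For $W=(U,V)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$, the objective is

$$g_\lambda(W)=f(UV^\top)+\frac\lambda2\|U^\top U-V^\top V\|_F^2,\qquad\lambda=\frac\alpha4.$$

We write $\|W\|^2=\|U\|_F^2+\|V\|_F^2$ and $WQ=(UQ,VQ)$. For linear maps, $\|\cdot\|$ denotes the operator norm.

A pair $\widehat W=(\widehat U,\widehat V)$ is a *balanced factorization* of $\widehat X$ if $\widehat U\widehat V^\top=\widehat X$ and $\widehat U^\top\widehat U=\widehat V^\top\widehat V$. Both factors then have singular values $\sqrt{\sigma_1},\dots,\sqrt{\sigma_r}$. For each orthogonal $Q$, the pair $\widehat WQ$ is again a balanced factorization, so the error is measured by

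$$\operatorname{dist}(W,\widehat W):=\min_{Q\in O(r)}\|WQ-\widehat W\|=\min_{Q\in O(r)}\|W-\widehat WQ\|.$$

The directions orthogonal to these rotations form the subspace

$$\mathcal H:=\{\Delta:\langle\Delta,\widehat W\Lambda\rangle=0\text{ for all }\Lambda^\top=-\Lambda\}.$$

### 3.2 Silver blocks

Let $\rho=1+\sqrt2$ and $\theta=\log_\rho2$. The Silver block of depth $j$ consists of $n_j=2^j-1$ stepsizes, indexed from zero and given by

$$\alpha^{(0)}=[\,],\qquad\alpha^{(j+1)}=[\alpha^{(j)},\,a_j,\,\alpha^{(j)}],\qquad a_j:=1+\rho^{j-1}.$$

Put $s_j:=\rho^j-1$. Since $\rho-1=1+\rho^{-1}=\sqrt2$, we have

$$s_{j+1}-s_j=s_j+a_j=\sqrt2\,\rho^j.\tag{1}$$

In particular, $a_j\le\sqrt2\rho^j$ and $s_{j+1}=2s_j+a_j$.

## 4 MAIN RESULT: LOCAL ACCELERATION BY LINEARIZATION

Let $k$ be the integer with $192K\le\rho^k<192\rho K$, put $\overline\beta:=4\beta\sigma_1$, and iterate

$$W_{t+1}=W_t-\frac{\alpha^{(k)}_{t\bmod n_k}}{\overline\beta}\nabla g_\lambda(W_t).$$

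**Theorem 4.1** (Anonymous, 2026, Theorem 4.1)**.** *There is a universal $c>0$ with the following property. Under Assumptions 3.1 and 3.2, if*

$$D_0:=\operatorname{dist}(W_0,\widehat W)\le c\,\frac{\sqrt{\sigma_1}}K,$$

*then for all integers $b\ge0$,*

$$\operatorname{dist}(W_{bn_k},\widehat W)\le2^{-b}D_0,\qquad\max_{0\le s\le n_k}\operatorname{dist}(W_{bn_k+s},\widehat W)\le2\operatorname{dist}(W_{bn_k},\widehat W).$$

*Consequently, any accuracy $\varepsilon_W\in(0,D_0)$ is reached after $\mathcal O\big(K^\theta[1+\log(D_0/\varepsilon_W)]\big)$ gradient evaluations, with a universal implied constant.*

Appendix A proves the theorem from the lemmas established in Appendix B. The hypotheses, algorithm, and conclusions are those of the original statement. That statement leaves $c$ unspecified, and we do not optimize it. Our proof gives $c=(5.76\cdot10^6\rho)^{-1}$, whereas the original proof permits $(19200\rho)^{-1}$.

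**Proof sketch.** Near the solution, the normalized gradient has the form $G(x)=Hx+R(x)$. Here $0\preceq H\preceq I$, and $R$ has Lipschitz constant $\delta\lesssim c/K$. When $R=0$, a depth-$j$ block damps each eigenvector of $H$ at least as much as $M_j^{-1}$ does, where $M_j=I+s_jH$. This damping absorbs the next long step. We therefore measure the nonlinear error in the norm $\|M_j\cdot\|$, and we need it to be of relative size $\mathcal O(\delta\rho^j)$.

Our error bound may thus grow by a factor of $\rho$ per level. A direct induction gives $1+\rho$, because the error of the first half-block is carried over with factor $1$, while that of the second is multiplied by $\rho$ when the norm changes.

To gain the difference, we compare the block with the one in which $R$ is frozen at the starting point $x$. We measure the discrepancy relative to $\ell_j(x)=\rho^j\|M_j^{-1}G(x)\|$. For the second half-block, this quantity is at most half of its value for the whole block. The growth factor becomes $1+\rho/2<\rho$, and the induction closes.

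## 5 CONCLUSION

Local Silver acceleration for low-rank recovery follows from a general fact: a Silver block tolerates any perturbation whose Lipschitz constant is small compared with the reciprocal of its total stepsize. This fact allows the linear part to have a kernel, so the rotational symmetry needs no special treatment inside a block. The recovery problem enters only through estimates on its Hessian.

## REFERENCES

Naman Agarwal, Surbhi Goel, and Cyril Zhang. Acceleration via fractal learning rate schedules. In *International Conference on Machine Learning*, 2021. arXiv:2103.01338.

Jason M. Altschuler and Pablo A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Mathematical Programming*, 213:1105–1118, 2025a.

Jason M. Altschuler and Pablo A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 72(2), 2025b.

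Anonymous. Silver steps beyond convexity: Accelerated convergence for low-rank matrix recovery. Submitted to ICLR 2027, 2026.

Samuel Burer and Renato D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95(2):329–357, 2003.

Rong Ge, Chi Jin, and Yi Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In *International Conference on Machine Learning*, 2017.

Benjamin Grimmer, Kevin Shu, and Alex L. Wang. Composing optimized stepsize schedules for gradient descent. *Mathematics of Operations Research*, 2025. arXiv:2410.16249.

Marlis Hochbruck and Alexander Ostermann. Explicit exponential Runge–Kutta methods for semilinear parabolic problems. *SIAM Journal on Numerical Analysis*, 43(3):1069–1090, 2005.

Yin Liu, Ziyang Zeng, and Junyu Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

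Stephen Tu, Ross Boczar, Max Simchowitz, Mahdi Soltanolkotabi, and Ben Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In *International Conference on Machine Learning*, 2016.

J. G. Verwer, W. H. Hundsdorfer, and B. P. Sommeijer. Convergence properties of the Runge–Kutta–Chebyshev method. *Numerische Mathematik*, 57:157–178, 1990.

Zehao Zhang and Rujun Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv preprint, 2024.

Zihan Zhang, Jason D. Lee, Simon S. Du, and Yuxin Chen. Anytime acceleration of gradient descent. arXiv:2411.17668, 2024.

## A PROOF OF LOCAL SILVER ACCELERATION

We use Proposition B.3 for the dynamics and Lemma B.4 for the Hessian. Set $c:=(5.76\cdot10^6\rho)^{-1}$.

### A.1 Alignment and linearization

Consider a block that starts at distance $D\le c\sqrt{\sigma_1}/K$, and relabel its iterates $W_0,\dots,W_{n_k}$. Replace $\widehat W$ by a rotation $\widehat WQ$ nearest to $W_0$. This does not change $\operatorname{dist}(\cdot,\widehat W)$. Put $E_t:=W_t-\widehat W$, so that $\|E_0\|=D$.

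For skew-symmetric $\Lambda$, the function $\tau\mapsto\|W_0-\widehat We^{\tau\Lambda}\|^2$ is minimal at $\tau=0$. Its derivative there is $-2\langle E_0,\widehat W\Lambda\rangle$, and hence $E_0\in\mathcal H$.

Let $H:=\nabla^2g_\lambda(\widehat W)/\overline\beta$. By Lemma B.4(a,b),

$$0\preceq H\preceq I,\qquad H\mathcal H\subseteq\mathcal H,\qquad H|_{\mathcal H}\succeq\frac3{16K}I.\tag{2}$$

Let $\pi$ be the Euclidean projection onto the ball $\{\|E\|\le2D\}$, and define

$$R(E):=\frac1{\overline\beta}\nabla g_\lambda\big(\widehat W+\pi(E)\big)-H\pi(E),\qquad G(E):=HE+R(E).$$

Then $R(0)=0$, and $G(E)=\nabla g_\lambda(\widehat W+E)/\overline\beta$ on the ball. Since $2D\le\sqrt{\sigma_1}$ and $\pi$ is nonexpansive, Lemma B.4(c) shows that $R$ is Lipschitz on the whole space with constant

$$\delta:=\frac{6\beta\sqrt{\sigma_1}\cdot2D}{4\beta\sigma_1}=\frac{3D}{\sqrt{\sigma_1}}.$$

Our choice of $c$ gives $\delta\rho^k\le(3c/K)\cdot192\rho K=10^{-4}$.

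### A.2 Stability, contraction, and restarting

Run the block on $G$ from $E_0$. By Proposition B.3, all its iterates lie in the ball of radius $2D$. There $G$ is the true normalized gradient, so these iterates are exactly $E_0,\dots,E_{n_k}$. This proves $\operatorname{dist}(W_t,\widehat W)\le2D$ throughout the block.

By (2), the map $M_k=I+s_kH$ preserves $\mathcal H$ and satisfies $M_k\succeq\rho^kH\succeq36I$ there. The endpoint bound in Proposition B.3 now gives

$$\operatorname{dist}(W_{n_k},\widehat W)\le\|E_{n_k}\|\le\frac D{36}+\frac D{30}\le\frac D2.$$

The next block therefore meets the same initial condition, and both inequalities of the theorem follow by induction on $b$. Accuracy $\varepsilon_W$ takes at most $\lceil\log_2(D_0/\varepsilon_W)\rceil$ blocks, each of length $n_k<\rho^{k\theta}<(192\rho K)^\theta$. This proves Theorem 4.1. □

## B SUPPORTING LEMMAS

In Appendices B.1–B.3, $H$ is any symmetric map on a Euclidean space with $0\preceq H\preceq I$. Running a depth-$j$ block on a vector field $G$ means iterating $x_{t+1}=x_t-\alpha_t^{(j)}G(x_t)$ for $0\le t<n_j$.

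### B.1 Silver blocks on affine fields

On the field $x\mapsto Hx+w$, a depth-$j$ block sends $x$ to $P_jx-F_jw$, where $P_0=I$, $F_0=0$, and

$$N_j:=(I-a_jH)P_j,\qquad P_{j+1}=N_jP_j,\qquad F_{j+1}=N_jF_j+a_jP_j+F_j.\tag{3}$$

If $w=-Hx$, then $x$ does not move, so $F_jH=I-P_j$. Put $M_j:=I+s_jH$. All these maps are polynomials in $H$, so they are symmetric and commute.

**Lemma B.1** (Linear estimates)**.** *For every $j\ge0$:*

*(a) $M_j\succeq I$, $\ M_j\succeq\rho^jH$, $\ \|M_{j+1}M_j^{-1}\|\le\rho$, and $\|(I-a_jH)M_j^{-1}\|\le1$.*

*(b) $\|M_jP_j\|\le1$ and $\|M_{j+1}N_jM_j^{-1}\|\le1$.*

*(c) $\|M_jF_j\|\le3\rho^j$.*

*Proof.* Clearly $M_j\succeq I$, and $M_j-\rho^jH=I-H\succeq0$. Hence $Z:=\rho^jHM_j^{-1}$ satisfies $0\preceq Z\preceq I$. By (1),

$$M_{j+1}=(I+\sqrt2Z)M_j,\qquad I-a_jH=(I-\sqrt2Z)M_j,$$

which proves (a). Multiplying these two identities gives

$$M_{j+1}N_jM_j^{-1}=(I-2Z^2)M_jP_j,\qquad M_{j+1}P_{j+1}=(I-2Z^2)(M_jP_j)^2.$$

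Since $\|I-2Z^2\|\le1$ and $M_0P_0=I$, part (b) follows by induction.

Parts (a) and (b) imply $\|P_j\|\le1$ and $\|N_j\|\le1$. Thus $\|F_{j+1}\|\le2\|F_j\|+a_j$, and so $\|F_j\|\le s_j$. Part (c) follows from $M_jF_j=F_j+s_j(I-P_j)$. □

### B.2 Freezing the nonlinear term

Let $G(x)=Hx+R(x)$, where $R$ is $\delta$-Lipschitz on the whole space. Let $\Phi_j(x)$ be the endpoint of the depth-$j$ block on $G$ started at $x$. Its difference from the endpoint obtained with the constant term $w=R(x)$ is

$$e_j(x):=\Phi_j(x)-P_jx+F_jR(x)=\Phi_j(x)-x+F_jG(x).\tag{4}$$

Define $\ell_j(x):=\rho^j\|M_j^{-1}G(x)\|$.

**Lemma B.2** (Freezing error)**.** *If $\delta\rho^j\le10^{-4}$, then for every $x$,*

$$\|M_je_j(x)\|\le300\,\delta\rho^j\,\ell_j(x).$$

*Proof.* We have $e_0=0$. Assume the claim at depth $j$, and suppose $\delta\rho^{j+1}\le10^{-4}$. We omit the index $j$ from $M,P,N,F,e,a$ and write

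$$S:=\rho^j,\qquad\eta:=\delta S\le10^{-4},\qquad\ell:=\ell_{j+1}(x).$$

The depth-$(j+1)$ block passes through

$$u:=\Phi_j(x),\qquad v:=u-aG(u),\qquad\Phi_{j+1}(x)=\Phi_j(v).$$

All operator bounds below come from Lemma B.1.

*The first half and the central step.* Since $\|M_{j+1}M^{-1}\|\le\rho$, we have $\ell_j(x)\le\ell$. Therefore

$$\|Me(x)\|\le300\eta\ell,\qquad\|FG(x)\|\le3\ell,\qquad S\|PG(x)\|\le\ell.$$

By (4), $u-x=e(x)-FG(x)$, so $\|u-x\|\le4\ell$. Substituting the same expression into $G(u)=G(x)+H(u-x)+R(u)-R(x)$ gives

$$G(u)=PG(x)+z,\qquad z:=He(x)+R(u)-R(x).$$

As $SH\preceq M$, we obtain $S\|z\|\le304\eta\ell\le\ell/20$. Using $a\le\sqrt2S$,

$$\|v-u\|=a\|G(u)\|\le\sqrt2\cdot\tfrac{21}{20}\,\ell\le2\ell,\qquad\text{and so}\qquad\|v-x\|\le6\ell.$$

*The start of the second half.* Since $v-u=-aG(u)$,

$$G(v)=(I-aH)G(u)+R(v)-R(u)=NG(x)+(I-aH)z+R(v)-R(u).$$

Apply $SM^{-1}$. By Lemma B.1(b), the first term on the right then has norm at most $S\|M_{j+1}^{-1}G(x)\|=\ell/\rho$. Hence

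$$\ell_j(v)\le\frac\ell\rho+\frac\ell{20}+2\eta\ell\le\frac\ell2.$$

The induction hypothesis at $v$ now gives $\|Me(v)\|\le150\eta\ell$.

*Adding the errors.* Compose the three relations

$$u=Px-FR(x)+e(x),\qquad v=(I-aH)u-aR(u),\qquad\Phi_j(v)=Pv-FR(v)+e(v).$$

Comparing the result with (3) and (4) yields

$$e_{j+1}(x)=Ne(x)+e(v)+aP\big(R(x)-R(u)\big)+F\big(R(x)-R(v)\big).$$

Apply $M_{j+1}$. For the first term use $\|M_{j+1}NM^{-1}\|\le1$, and for the others use $\|M_{j+1}M^{-1}\|\le\rho$. We find

$$\begin{aligned}\|M_{j+1}e_{j+1}(x)\|&\le\|Me(x)\|+\rho\big(\|Me(v)\|+a\delta\|u-x\|+3S\delta\|v-x\|\big)\\&\le\big(300+\rho\,(150+6+18)\big)\eta\ell\\&\le300\rho\,\eta\ell.\end{aligned}$$

The last step holds because $126\rho>300$. This is the claim at depth $j+1$. □

### B.3 Endpoints and intermediate iterates

**Proposition B.3** (A perturbed Silver block)**.** *Suppose also that $R(0)=0$ and $\delta\rho^k\le10^{-4}$. Then the iterates of a depth-$k$ block on $G$ satisfy*

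$$\|x_{n_k}\|\le\|M_k^{-1}x_0\|+\frac{\|x_0\|}{30},\qquad\max_{0\le t\le n_k}\|x_t\|\le2\|x_0\|.$$

*Proof.* Let $j\le k$ and $\eta_j:=\delta\rho^j$. For any $x$, the bounds $\|R(x)\|\le\delta\|x\|$ and $\rho^jH\preceq M_j$ give $\ell_j(x)\le(1+\eta_j)\|x\|$. By (4), Lemma B.2, and Lemma B.1(c),

$$\|M_j(\Phi_j(x)-P_jx)\|\le\big(300(1+\eta_j)+3\big)\eta_j\|x\|\le304\eta_j\|x\|.\tag{5}$$

Taking $j=k$ proves the endpoint bound, since $M_k\succeq I$ and $\|P_kx\|\le\|M_k^{-1}x\|$.

For the second bound, we show by induction on $j\le k$ that every iterate of a depth-$j$ block started at any $x$ has norm at most $\exp(306\eta_j)\|x\|$. This is trivial for $j=0$. In a block of depth $j+1$, the induction hypothesis covers the first half, which ends at $u=\Phi_j(x)$. The second half starts at $v=(I-a_jH)u-a_jR(u)$. By Lemma B.1(a,b) and (5),

$$\|v\|\le(1+2\eta_j)\|M_ju\|\le(1+2\eta_j)(1+304\eta_j)\|x\|\le\exp(306\eta_j)\|x\|.$$

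Applying the induction hypothesis at $v$ and using $2\eta_j\le\eta_{j+1}$ completes the induction. Finally, $\exp(306\eta_k)<2$. □

### B.4 The Hessian near a balanced factorization

**Lemma B.4** (Local geometry)**.** *Under Assumptions 3.1 and 3.2, let $\widehat W$ be any balanced factorization of $\widehat X$, and put $H_*:=\nabla^2g_\lambda(\widehat W)$. Then:*

*(a) $\nabla g_\lambda(\widehat W)=0$, $\ H_*\succeq0$, and $H_*\mathcal H\subseteq\mathcal H$.*

*(b) $H_*\preceq\frac94\beta\sigma_1I$ and $H_*|_{\mathcal H}\succeq\frac34\alpha\sigma_rI$.*

*(c) $\|\nabla^2g_\lambda(\widehat W+E)-H_*\|\le6\beta\sqrt{\sigma_1}\,\|E\|$ whenever $\|E\|\le\sqrt{\sigma_1}$.*

*Proof.* Since $g_\lambda(W)\ge f(UV^\top)\ge f(\widehat X)$, every $\widehat WQ$ with $Q\in O(r)$ is a global minimizer. This gives the first two claims of (a). For skew-symmetric $\Lambda$, differentiating $\nabla g_\lambda(\widehat We^{\tau\Lambda})=0$ at $\tau=0$ gives $H_*(\widehat W\Lambda)=0$. By symmetry, the range of $H_*$ lies in $\mathcal H$.

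For arbitrary pairs $W=(U,V)$ and $\Delta=(A,B)$, put

$$Y:=AV^\top+UB^\top,\qquad C:=U^\top A-B^\top V.$$

Because $\langle AV^\top,UB^\top\rangle=\langle U^\top A,B^\top V\rangle$, the cross terms cancel in

$$\|Y\|_F^2+\|C\|_F^2=\|AV^\top\|_F^2+\|UB^\top\|_F^2+\|U^\top A\|_F^2+\|B^\top V\|_F^2.\tag{6}$$

Define the symmetric bilinear map

$$\mathcal B(W,\Delta):=\Big(\mathcal A(Y),\ \tfrac{\sqrt\alpha}2(C+C^\top)\Big),$$

with the Euclidean norm on its target space. Since $\operatorname{rank}(Y)\le2r$, Assumption 3.1 and (6) give

$$\|\mathcal B(W,\Delta)\|^2\le\beta\big(\|U\|_{\rm op}^2+\|V\|_{\rm op}^2\big)\|\Delta\|^2\le\beta\|W\|^2\|\Delta\|^2.\tag{7}$$

Moreover, $g_\lambda(W)=\frac12\|\frac12\mathcal B(W,W)-(y,0)\|^2$. Differentiating twice,

$$\langle\Delta,\nabla^2g_\lambda(W)\Delta\rangle=\|\mathcal B(W,\Delta)\|^2+\big\langle\tfrac12\mathcal B(W,W)-(y,0),\ \mathcal B(\Delta,\Delta)\big\rangle.\tag{8}$$

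To prove (b), take $W=\widehat W$. The last term of (8) equals $2\langle\nabla f(\widehat X)B,A\rangle$, whose absolute value is at most $\frac14\alpha\sigma_r\|\Delta\|^2$ by Assumption 3.2. The first term is at most $2\beta\sigma_1\|\Delta\|^2$ by (7). This proves the upper bound.

For skew-symmetric $\Lambda$, we have $\langle\Delta,\widehat W\Lambda\rangle=\langle C,\Lambda\rangle$. Thus $C$ is symmetric when $\Delta\in\mathcal H$. In that case, keeping the first two terms on the right of (6) gives

$$\|\mathcal B(\widehat W,\Delta)\|^2\ge\alpha\big(\|Y\|_F^2+\|C\|_F^2\big)\ge\alpha\sigma_r\|\Delta\|^2,$$

which proves the lower bound.

To prove (c), let $\|\Delta\|=1$. The values of (8) at $\widehat W+E$ and at $\widehat W$ differ by

$$2\langle\mathcal B(\widehat W,\Delta),\mathcal B(E,\Delta)\rangle+\|\mathcal B(E,\Delta)\|^2+\big\langle\mathcal B(\widehat W,E)+\tfrac12\mathcal B(E,E),\ \mathcal B(\Delta,\Delta)\big\rangle.$$

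By (7), the absolute value of this expression is at most

$$3\sqrt2\,\beta\sqrt{\sigma_1}\,\|E\|+\tfrac32\beta\|E\|^2\le6\beta\sqrt{\sigma_1}\,\|E\|.$$

The difference of the Hessians is symmetric, so taking the supremum over $\Delta$ proves (c). □
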